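# Rankings Without Cutoffs: Tight Query Bounds for Correlation Clustering with Weak and Strong Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap similarity model can tell a clustering algorithm which pairs are worth sending to an expensive one. Silwal et al. (2023) analyze this idea for correlation clustering, assuming that each vertex receives a list that contains all its neighbors and has length at most $1+\gamma$ times its degree. An embedding model, however, gives a ranking and does not say where to cut it. We determine the query complexity when $\gamma$ is known and an unknown prefix of each ranking is such a list. Fix $\alpha>3$, and let $1\le\gamma\le c_0n$ and $0\le\Delta\le c_0n$, where $c_0$ is a small absolute constant. The expected number of expensive queries needed to achieve expected cost $\alpha\cdot\mathrm{OPT}+\Delta$ is

$$\Theta\big(\gamma n\cdot\min\{\log\log(n/\Delta),\ \log(n/\gamma)\}\big).$$

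The lower bound holds for every finite $\alpha$, even when the rankings come from cosine similarities. Known cutoffs would remove the last factor, and we show that it also disappears for rankings by a metric of bounded doubling dimension.

## 1 Introduction

When similarities come from a large model, the cost of clustering is dominated by the number of pairs that the model evaluates. Silwal et al. (2023) proposed to reduce this number with a free but inaccurate second oracle. Their algorithm, `KwikBucks`, achieves expected correlation clustering cost $3\,\mathrm{OPT}+O(n^2/t)$ with $O(n+\gamma tm/n)$ expensive queries. Here $m$ is the number of similar pairs, $t\le n$ is a parameter, and $\gamma$ measures the noise of the cheap oracle.

That paper works with two cheap oracles. In the analysis, the oracle returns a short *list* containing all neighbors of a vertex. In the experiments, it returns scores, which are used to *rank* the other vertices. The authors connect the two by observing that true neighbors tend to be ranked highly, and they note that their ranking algorithm does not inherit the approximation guarantee.

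We ask how good a guarantee a ranking can support. We make the most direct translation of their assumption: some prefix of each ranking is a valid list. The only information withheld is one cutoff per vertex. This changes the query complexity, because a vertex can belong to unrelated candidate clusters at many different depths of its ranking.

Our contributions, for rankings of this kind with known $\gamma$, are as follows.

- **A superlinear lower bound.** For every fixed $\gamma>0$ and every finite approximation ratio, additive error $n^{0.99}$ requires $\Omega(n\log\log n)$ queries. Additive error zero requires $\Omega(n\log n)$. At $\gamma=0$, a total of $n$ queries gives a 3-approximation.
- **A matching algorithm.** For every fixed ratio above 3, a polynomial-time algorithm meets our lower bound in $n$, $\gamma$ and $\Delta$ simultaneously, for $1\le\gamma\le c_0n$ and additive error $\Delta\le c_0n$. It reaches additive error $O(n)$ with $O(\gamma n)$ queries, after which the error falls doubly exponentially in the budget.
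- **A geometric exception.** If the rankings come from a metric of bounded doubling dimension, then $O((1+\gamma)n)$ queries give any fixed ratio above 3 with no additive error.

### 1.1 Related Work

**Correlation clustering** was introduced by Bansal et al. (2004). The `KwikCluster` algorithm of Ailon et al. (2008) gives a 3-approximation. Chakrabarty & Makarychev (2023) obtain ratio $3+O(1/k)$ from only the first $k$ neighbors of each vertex in a random order, and our last stage adapts their analysis. Assadi & Wang (2022) and Cao et al. (2025) obtain constant ratios, the latter well below 3, in $n\,\mathrm{polylog}\,n$ time. They use degree and neighbor queries, which a ranking does not provide.

**Budgeted clustering** with a single oracle was studied by Bonchi et al. (2013), Bressan et al. (2019) and García-Soriano et al. (2020). There, $Q$ queries give $3\,\mathrm{OPT}+O(n^3/Q)$, and the additive term is optimal. Garg et al. (2026) prove that cost $\mathrm{OPT}+\varepsilon n^2$ requires $\Omega(n/\varepsilon^2)$ queries. The lower bound closest to ours is Lemma B.7 of Silwal et al. (2023), which attaches an uninformative weak oracle to the instances of García-Soriano et al. That construction has one cluster size and yields a bound of order $\gamma n$. Exceeding this order requires a signal that is misleading at many sizes at once.

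**Clustering with side information** was analyzed by Mazumdar & Saha (2017a;b) for independent random similarity scores, and by Bressan et al. (2021) for metric clusters satisfying convexity and margin conditions. Bateni et al. (2024) study weak and strong distance oracles. We assume neither independence nor a margin. Our algorithm confines its final comparisons to overlapping sets, in the manner of the *canopies* of McCallum et al. (2000).

### 1.2 Preliminaries and Notation

The input is a graph $G=(V,E)$ on $n$ vertices whose edges are the similar pairs. We write $\Gamma(v)$ for the neighborhood of $v$ and $\Gamma[v]=\Gamma(v)\cup\{v\}$. A *clique component* is a connected component that is a clique.

**Definition 1.1** (Cost). *A disagreement of a partition $\mathcal C$ of $V$ is an edge between two parts or a non-edge inside a part. Their number is $\mathrm{cost}(\mathcal C)$, and $\mathrm{OPT}$ is the minimum cost.*

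**Definition 1.2** (Oracles). *A query to the strong oracle reveals whether a given pair is an edge. The weak oracle gives, for free, a similarity score for every pair. The ranking of $v$ lists $V\setminus\{v\}$ by decreasing score, with ties broken in a known way.*

## 2 Theoretical Modelling of a Ranked Signal

We use the following promise throughout.

**Assumption 2.1.** *For a known $\gamma\ge0$ and every vertex $v$, all neighbors of $v$ lie in the first $(1+\gamma)|\Gamma(v)|$ positions of its ranking.*

Put $K=\lceil1+\gamma\rceil$, and let $T_v(s)$ consist of the first $\min\{Ks,n-1\}$ vertices in the ranking of $v$. Thus $\Gamma(v)\subseteq T_v(s)$ whenever $s\ge|\Gamma(v)|$.

A list oracle gives a ranking that satisfies Assumption 2.1: put the list first. It also gives a useful benchmark. Reading a list in random order finds its first $k$ true neighbors, or exhausts it, within $k(1+\gamma)$ queries in expectation. So with lists, the algorithm of Chakrabarty & Makarychev (2023) has expected cost $(3+\varepsilon)\mathrm{OPT}$ and makes $O((1+\gamma)n/\varepsilon)$ queries.

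Consider the algorithms that have expected cost at most $\alpha\cdot\mathrm{OPT}+\Delta$ on every input satisfying Assumption 2.1. Let $Q_\alpha(n,\gamma,\Delta)$ be the least worst-case expected number of queries among them.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ such that, for every fixed $\alpha>3$ and all $1\le\gamma\le c_0n$ and $0\le\Delta\le c_0n$,*

$$Q_\alpha(n,\gamma,\Delta)=\Theta\big(\gamma n\cdot\min\{\log\log(n/\Delta),\ \log(n/\gamma)\}\big),$$

*where the first term of the minimum is infinite if $\Delta=0$. The lower bound holds for every finite $\alpha$, with an absolute constant.*

Arbitrarily small constant noise already has this effect. For comparison, when $\gamma=0$ a pivot of `KwikCluster` can query the unclustered vertices in ranking order and stop at the first negative answer. This takes at most $n$ queries in total.

**Corollary 2.2.** *Fix $\gamma>0$, $\alpha>3$ and $0\le a<1$. Then $Q_\alpha(n,\gamma,n^a)=\Theta(n\log\log n)$ and $Q_\alpha(n,\gamma,0)=\Theta(n\log n)$. Under Assumption 2.1, recovering a disjoint union of cliques exactly with probability $2/3$ takes $\Theta(n\log\log n)$ queries.*

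Appendix A derives both statements from the next two sections.

## 3 The Lower Bound

Let $\gamma>0$, let $L\ge1$ be an integer, and set

$$b=\lceil 8/\min\{\gamma,1\}\rceil,\qquad g=\lceil\gamma/2\rceil,\qquad \ell_i=(b+1)b^{i-1},\qquad \ell=\ell_L.$$

**Theorem 3.1.** *Suppose $gL\ell^2\le n$. There are a fixed weak signal, given by cosine similarities, and a distribution on disjoint unions of cliques, all satisfying Assumption 2.1, with the following property. Every algorithm that makes at most $gLn/(16(b+1))$ queries in expectation has expected cost at least $n8^{-\ell}$. It also recovers the cliques exactly with probability at most $3/8+8^{\ell}/n$.*

*Proof Sketch.* We arrange the vertices in groups of size $g$. At each scale $i\le L$ we partition the groups into blocks of $\ell_i$ groups, so that two groups share at most one block. Each vertex ranks its blocks from smallest to largest. Any $b^i$ vertices from distinct groups of a scale-$i$ block may then form a clique without violating Assumption 2.1.

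A query is useful at only one scale, so some scale receives few queries. At that scale, about a $2^{-\ell}$ fraction of the possible cliques, or more, contain no queried pair. Inserting one of them would leave every answer unchanged. We choose a distribution under which such insertions account for substantial probability. Appendix B gives the full proof. $\square$

## 4 The Matching Algorithm

Fix $0<\varepsilon\le1/8$ and an integer $L\ge1$. The algorithm builds a family of vertex sets, called *canopies*, and then runs `KwikCluster` inside them. Its parameters are

$$\theta=\varepsilon/16,\qquad R=\lceil1400\,\varepsilon^{-2}\ln(1/\varepsilon)\rceil,\qquad r=\lceil(R+2)/\varepsilon\rceil .$$

**Algorithm 1** `RankCluster`

1. Take the pieces returned by `Connect`$(L)$ as canopies.
2. Add the canopies of one *wide* `Sweep`, with $\omega(s)=s^{-2/3}$.
3. Add the canopies of $R$ *narrow* `Sweep`s, with $\omega(s)=1/(100s)$. All sweeps are independent.
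4. Return the output of `CanopyPivot`.

**Algorithm 2** `Connect`$(L)$

Start with every vertex in its own *piece*. For $d=1,2,4,\dots,2^{L-1}$, call a piece *small* if it has at most $d/2$ vertices, and do the following.

1. Make all vertices uncolored.
2. While a small piece has an uncolored vertex $v$:
   - Among the colors in $\{1,\dots,d\}$ unused in that piece, pick one held by the fewest vertices of $T_v(2d)$. Query $v$ against those vertices.
   - If an edge is found, merge the pieces of its endpoints. Otherwise give $v$ that color.
3. Choose one vertex $v$ from each piece that is not small. Query each against $T_v(2d)$, and merge pieces along the edges found.

**Algorithm 3** `Sweep`$(\omega)$

Each vertex $v$ draws an independent uniform time $\tau_v\in[0,1]$ and starts out *free*. For each power of two $1\le s\le2n/\varepsilon$ in decreasing order, and each $v$ with $\tau_v\le\omega(s)$, do the following.

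1. Query $v$ against each vertex of $T_v(s)$ independently with probability $p_s=\min\{1,32s^{-2/3}/\theta\}$. Skip $v$ if fewer than $\frac34\theta sp_s$ free neighbors are found.
2. Query $v$ against each $u\in T_v(s)$ with $\tau_u<\tau_v$. Skip $v$ if an edge is found.
3. Query $v$ against all of $T_v(s)$. If at least $\theta s/2$ free neighbors are found, output the canopy $\{v\}\cup(\Gamma(v)\cap T_v(s))$. Its members cease to be free.

**Algorithm 4** `CanopyPivot`

Draw $z_1,z_2,\dots$ independently and uniformly from $V$ until all vertices are clustered. A canopy is *open* at step $t$ if fewer than $r$ of the draws $z_1,\dots,z_{t-1}$ lie in it. If $z_t$ is unclustered, query it against every unclustered vertex with which it shares an open canopy, and form a cluster from $z_t$ and the neighbors found.

**Theorem 4.1.** *Under Assumption 2.1,* `RankCluster` *runs in expected polynomial time, makes*

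$$O\big(Kn\,(\min\{L,\log(2+n/K)\}+\varepsilon^{-7})\big)$$

*queries in expectation, and has expected cost at most*

$$(3+O(\varepsilon))\,\mathrm{OPT}+O\big(n\exp(-\varepsilon2^{L/3}/4)\big).$$

*The additive term can be omitted if $2^L\ge n$.*

*Proof Sketch.* We show that the canopies cover almost all pairs inside the clusters of a near-optimal solution. The wide sweep misses a cluster for one of two reasons. Either disagreements interfere, in which case we charge the loss to them, or a rare sampling failure occurs. The narrow sweeps shrink both losses by a factor $\varepsilon^7$. A single disagreement touching a cluster is then enough to pay for its sampling failures.

Only clique components have no disagreement to charge. `Connect` finds those of size at most $2^L$ with certainty, and the larger ones produce the additive term. Appendix C gives the full proof. $\square$

The dependence on $L$ in the query bound comes entirely from `Connect`. Geometry allows a cheaper replacement.

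**Theorem 4.2.** *Suppose that Assumption 2.1 holds and that the rankings are by increasing distance in a known metric of doubling dimension $D$. Then expected cost $(3+O(\varepsilon))\mathrm{OPT}$ is achievable with $O(Kn(2^{6D}+\varepsilon^{-7}))$ queries in expectation.*

## 5 Conclusion

For fixed noise $\gamma>0$ and any fixed ratio above 3, withholding the cutoffs costs a factor $\Theta(\log\log n)$ at constant additive error and $\Theta(\log n)$ at zero additive error. The hard instances have $\mathrm{OPT}=0$, and their difficulty lies in ruling out undiscovered cliques. We leave open matching upper bounds for ratios of 3 or less, the best dependence on $\varepsilon$ and $D$, and the case where only the average rank of the neighbors is bounded.

## A Omitted Proofs of Section 2

*Proof of Theorem 2.1.* Take $c_0=8^{-10}$. For $\gamma\ge1$ we have $b=8$ and $\gamma/2\le g\le\gamma$. Let $L$ be the largest integer for which $\ell=9\cdot8^{L-1}$ satisfies both $\gamma L\ell^2\le n$ and $\Delta<n8^{-\ell}$. Then $L\ge1$ and

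$$L=\Theta(\min\{\log\log(n/\Delta),\log(n/\gamma)\}).$$

The graphs in Theorem 3.1 have $\mathrm{OPT}=0$, so $Q_\alpha\ge\gamma Ln/288$ for every finite $\alpha$.

For the upper bound, apply Theorem 4.1 with a sufficiently small constant $\varepsilon=\varepsilon(\alpha)$. If $\Delta>0$, some $L=O_\alpha(\log\log(n/\Delta))$ makes the additive term at most $\Delta$. If $\Delta=0$, take $L=\lceil\log_2n\rceil$. $\square$

*Proof of Corollary 2.2.* Now $b$, $g$ and $K$ are constants. In Theorem 3.1, the condition $gL\ell^2\le n$ permits $L=\Omega(\log n)$. The additional condition $8^\ell\le n^{1-a}/4$ permits $L=\Omega(\log\log n)$. It forces expected cost above $n^a$ and success probability at most $5/8$. The upper bounds follow from Theorem 4.1. For exact recovery, use $\Delta=1/3$ and Markov's inequality. $\square$

## B Omitted Proofs of Section 3

**The blocks.** A *tile* is a copy of $\mathbb Z_{L\ell}\times\{0,\dots,\ell-1\}$ in which each point is replaced by a *group* of $g$ vertices. Pack as many disjoint tiles into $V$ as possible. They cover $N\ge n/2$ vertices. The remaining vertices will always be isolated.

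For $1\le i\le L$, the lines $\{(a+ij,j):0\le j<\ell\}$, with $a\in\mathbb Z_{L\ell}$, partition a tile. Since $\ell_i$ divides $\ell$, we can cut each such line into *scale-$i$ blocks* of $\ell_i$ groups.

Two distinct groups share at most one block. Indeed, sharing lines of slopes $i\ne i'$ would give $(i-i')(j-j')\equiv0\pmod{L\ell}$ with $j\neq j'$, whereas $0<|(i-i')(j-j')|<L\ell$. A *scale-$i$ pair* consists of two vertices in distinct groups of one scale-$i$ block. Every pair therefore has at most one scale.

**The weak signal.** Give each block $B$ its own orthonormal basis vector $e_B$. Embed a vertex whose blocks are $B_1,\dots,B_L$ as $\sum_i\sqrt{L+1-i}\;e_{B_i}$. Give each remaining vertex a new orthogonal direction. Under cosine similarity, a vertex of a tile ranks its own group and its partners of scales at most $i$ ahead of all other vertices.

A *scale-$i$ candidate* is a set of $b^i$ vertices from distinct groups of one scale-$i$ block. Let $\mathcal F_i$ be the family of these sets. A *configuration* $M$ is a family of pairwise disjoint candidates, of any scales. The graph $G_M$ has a clique on each member of $M$ and no other edges.

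**Lemma B.1.** *Every $G_M$ satisfies Assumption 2.1.*

*Proof.* A vertex in a scale-$i$ clique has degree $b^i-1$. Its neighbors have rank at most

$$g\sum_{j\le i}\ell_j=g\Big(1+\frac2{b-1}\Big)(b^i-1)\le g\Big(1+\frac{\min\{\gamma,1\}}2\Big)(b^i-1).$$

If $\gamma\le2$ then $g=1$. If $\gamma>2$ then $\frac32g\le\frac32(\gamma/2+1)\le1+\gamma$. In both cases the rank is at most $(1+\gamma)(b^i-1)$. $\square$

Put $\kappa=1/(b+1)$, so that $\kappa\ell_i=\ell_i-b^i$.

**Lemma B.2.** *Let $F$ be a set of vertices and $S$ a set of pairs, with $|F|+|S|/(gL)\le\kappa N/2$. For some $i$, at least a $2^{-\ell-1}$ fraction of the candidates in $\mathcal F_i$ avoid $F$ and contain no pair of $S$.*

*Proof.* Choose a scale $i$ that has at most $|S|/L$ pairs of $S$. Pick a uniform scale-$i$ block and then a uniform vertex from each of its groups. Call the resulting set $Y$.

A given vertex lies in $Y$ with probability at most $\ell_i/N$. A given scale-$i$ pair lies in $Y$ with probability $\ell_i/(gN)$. Hence the expected total number of vertices of $F$ and pairs of $S$ inside $Y$ is at most $\kappa\ell_i/2$.

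With probability at least $1/2$, this number is at most $\ell_i-b^i$. Deleting one vertex for each of them then leaves at least $b^i$ vertices, so $Y$ contains a candidate of the required kind. A uniform $b^i$-subset of $Y$ equals that candidate with probability at least $2^{-\ell}$. Finally, a uniform $b^i$-subset of the random set $Y$ is uniform in $\mathcal F_i$. $\square$

**The distribution.** Give each $C\in\mathcal F_i$ the weight $\lambda_C=\kappa N/(32\ell|\mathcal F_i|)$. Draw $M$ from the hard-core distribution $\mu(M)\propto\prod_{C\in M}\lambda_C$. We use only its standard insertion identity:

$$\mu(M\cup\{C\})=\lambda_C\,\mu(M)\qquad\text{whenever }C\cap\textstyle\bigcup M=\emptyset. \tag{1}$$

This gives $\Pr[C\in M]\le\lambda_C$, and so

$$\mathbb E\,\big|\textstyle\bigcup M\big|\le\dfrac{\kappa N}{32\ell}\displaystyle\sum_{i\le L}b^i\le\dfrac{\kappa N}{16}. \tag{2}$$

*Proof of Theorem 3.1.* First fix the coins of the algorithm. On input $G_M$, let $S(M)$ be the set of queried pairs and let $\mathrm{ALG}(M)$ be the cost of the output. Let $F(M)$ consist of $\bigcup M$ and all vertices in non-singleton output clusters. Each vertex of $F(M)\setminus\bigcup M$ is an endpoint of a disagreement, so

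$$|F(M)|\le\big|\textstyle\bigcup M\big|+2\,\mathrm{ALG}(M). \tag{3}$$

Call a candidate *hidden for $M$* if it avoids $F(M)$ and contains no pair of $S(M)$. Let $H(M)$ be the total weight of the hidden candidates. If $|F(M)|+|S(M)|/(gL)\le\kappa N/2$, then Lemma B.2 gives

$$H(M)\ge\frac{\kappa N}{32\ell}\,2^{-\ell-1}\ge\frac{n2^{-\ell}}{128\ell^2}\ge2n8^{-\ell}. \tag{4}$$

Here we used $\ell\ge b+1\ge9$.

If $C$ is hidden for $M$, the algorithm receives the same answers on $G_{M\cup\{C\}}$ as on $G_M$. It therefore gives the same output, in which the vertices of $C$ are singletons. This has two consequences.

First, $\mathrm{ALG}(M')$ is at least the number of $C\in M'$ that are hidden for $M'\setminus\{C\}$. By (1),

$$\mathbb E\,\mathrm{ALG}\ \ge\sum_M\ \sum_{C\text{ hidden for }M}\mu(M\cup\{C\})=\mathbb E\,H. \tag{5}$$

Second, consider the pairs $(M,C)$ such that $\mathrm{ALG}(M)=0$ and $C$ is hidden for $M$. The map $(M,C)\mapsto M\cup\{C\}$ is injective on these pairs, because the output on $G_{M\cup\{C\}}$ determines $M$. By (1) again,

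$$\mathbb E\big[H\cdot\mathbf 1\{\mathrm{ALG}=0\}\big]\le1. \tag{6}$$

Now average (5) and (6) over the coins. The query budget gives $\mathbb E|S|/(gL)\le\kappa N/8$.

If $\mathbb E\,\mathrm{ALG}>\kappa N/32$, the cost bound holds, since $\kappa N/32\ge n/(64\ell)\ge n8^{-\ell}$. Otherwise (2) and (3) give $\mathbb E[|F|+|S|/(gL)]\le\kappa N/4$. So (4) holds with probability at least $1/2$, and (5) gives $\mathbb E\,\mathrm{ALG}\ge n8^{-\ell}$.

For exact recovery, Markov's inequality shows that $|\bigcup M|+|S|/(gL)$ exceeds $\kappa N/2$ with probability at most $3/8$. If it does not and $\mathrm{ALG}=0$, then (4) holds by (3). By (6), this case has probability at most $8^\ell/n$. $\square$

## C Omitted Proofs of Section 4

### C.1 Building the canopies

**Lemma C.1.** `Connect`$(L)$ *makes $O(Kn\min\{L,\log(2+n/K)\})$ queries. Every clique component of size at most $2^L$ is one of its final pieces.*

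*Proof.* Consider phase $d$. In Step 2, at least $d/2$ colors are available, so an iteration makes at most $2|T_v(2d)|/d$ queries. Each iteration colors a vertex or merges two distinct pieces, so there are at most $2n$ iterations. Step 3 treats at most $2n/d$ pieces. The phase thus makes at most $6n\min\{2K,n/d\}$ queries. Summing over $d$ gives the bound.

Pieces are always connected. Let $C$ be a clique component with $d<|C|\le2d$. No two vertices of $C$ receive the same color in phase $d$: the later one would have queried the earlier one and found an edge. Some vertex of $C$ therefore remains uncolored, so its piece is not small. Step 3 merges this piece with all of $C$. $\square$

Say that Step 1 of `Sweep` *errs* if it skips a vertex with at least $\theta s$ free neighbors in $T_v(s)$, or passes one with fewer than $\theta s/2$. It cannot err when $p_s=1$. Otherwise $\theta sp_s=32s^{1/3}$, and Chernoff bounds show that, given the past, it errs with probability at most $\exp(-s^{1/3})$.

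**Lemma C.2.** *Each sweep makes $O(Kn/\varepsilon)$ queries in expectation. Its canopies have total size at most $64Kn/\varepsilon$.*

*Proof.* Both kinds of sweep have $\omega(s)\le s^{-2/3}$. For a given $v$ and $s$, Step 1 costs at most $32Ks^{-1/3}/\theta$ in expectation. Step 2 costs at most $Ks\,\omega(s)^2\le Ks^{-1/3}$. Executions of Step 3 that output nothing cost at most $Ks\exp(-s^{1/3})$. These bounds sum to $O(K/\varepsilon)$ over the powers of two.

An execution that outputs a canopy makes at most $Ks$ queries, produces a set of size at most $2Ks$, and uses up at least $\theta s/2$ free vertices. The values of $s$ in these executions therefore sum to at most $2n/\theta$. $\square$

We compare against a slightly pruned optimum, in the spirit of the preclustering arguments of Cohen-Addad et al. (2023). For $v$ in a cluster $C$, let $\bar d(v)=|C\setminus\Gamma[v]|$.

**Lemma C.3.** *There is a clustering $\mathcal C$ of cost at most $\frac{1+8\varepsilon}{1-2\varepsilon}\mathrm{OPT}$ in which every vertex $v$ of a non-singleton cluster $C$ satisfies $\bar d(v)\le(\frac12-\varepsilon)|C|$ and $|\Gamma(v)|\le|C|/\varepsilon$.*

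*Proof.* Start from an optimum and repeatedly make a violating vertex a singleton.

If $v$ violates the first condition, the cost rises by at most $|C|-2\bar d(v)<2\varepsilon|C|\le8\varepsilon\bar d(v)$. We charge this to the $\bar d(v)$ non-edges being separated. They are disagreements of the optimum, and each is charged once.

If $v$ violates the second condition, the cost rises by at most $|C|<\varepsilon|\Gamma(v)|$. All edges at $v$ are disagreements of the final clustering. Hence $\mathrm{cost}(\mathcal C)\le(1+8\varepsilon)\mathrm{OPT}+2\varepsilon\,\mathrm{cost}(\mathcal C)$. $\square$

Fix this clustering. For $C\in\mathcal C$, let $\bar e(C)$ count its internal non-edges and $\partial(C)$ its outgoing edges. Put $\mathrm{err}(C)=\bar e(C)+\partial(C)$, so that $\sum_C\mathrm{err}(C)\le2\,\mathrm{cost}(\mathcal C)$.

In a sweep, the *leader* of $C$ is its earliest vertex $w$. The sweep *catches* a pair in $C$ if $\Gamma[w]$ is output as a canopy and contains that pair.

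**Lemma C.4.** *Let $C\in\mathcal C$ have size $c\ge2$.*

*(a) In expectation, the wide sweep fails to catch at most $131\,\mathrm{err}(C)+c^2\exp(-\varepsilon c^{1/3}/2)$ pairs in $C$.*

*(b) A narrow sweep catches any given pair in $C$ with probability at least $\varepsilon^2/200$.*

*Proof.* Let $s^*$ be the power of two in $[c/\varepsilon,2c/\varepsilon)$. Then $c/16\le\theta s^*\le c/8$. Every $x\in C$ has $\Gamma(x)\subseteq T_x(s)$ for all $s\ge s^*$. It also has $|\Gamma[x]\cap C|>c/2$, and hence at least $(c-1)/2\ge c/4$ neighbors in $C$. Consider five events.

- $E_1$: $\tau_w>\omega(s^*)$.
- $E_2$: $w$ has an earlier neighbor.
- $E_3$: another vertex of $C$ outputs a canopy at some $s\ge s^*$.
- $E_4$: the canopies output at $s\ge s^*$ by vertices outside $C$ cover more than $c/8$ vertices of $C$.
- $E_5$: Step 1 errs for $w$ at $s^*$.

Suppose none of them occurs. Either $w$ outputs $\Gamma[w]$ at some $s>s^*$, or it reaches $s^*$ with at least $c/8\ge\theta s^*$ free neighbors and outputs $\Gamma[w]$ then.

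(a) Both $\Pr[E_1]\le\exp(-c(s^*)^{-2/3})$ and $\Pr[E_5]$ are at most $\exp(-\varepsilon c^{1/3}/2)$.

For an outgoing edge $xy$ with $x\in C$, the probability that $y$ is first and $x$ is second in $C\cup\{y\}$ is $1/(c(c+1))$. So $\Pr[E_2]\le\partial(C)/c^2$.

If $x$ witnesses $E_3$, then $x$ precedes all its neighbors, and so it is not adjacent to $w$. For an ordered non-adjacent pair $(y,x)$ in $C$, the probability that $w=y$ and $x$ is first in $\Gamma[x]\cap C$ is at most $\frac1c\cdot\frac2c$. So $\Pr[E_3]\le4\bar e(C)/c^2$.

A vertex can output a canopy at some $s\ge s^*$ only if it has at least $\lceil\theta s^*/2\rceil$ neighbors and is earlier than the $\lceil\theta s^*/2\rceil$ best-ranked of them. This one event covers all such $s$, and its probability is at most $32/c$. By Markov's inequality, $\Pr[E_4]\le256\,\partial(C)/c^2$.

We multiply the sum of these probabilities by $c^2/2$. We then add the expected number of pairs not contained in $\Gamma[w]$, which is at most $c\,\mathbb E\bar d(w)=2\bar e(C)$. This proves (a).

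(b) Let $\omega^*=\omega(s^*)$, so that $\varepsilon/(200c)\le\omega^*\le\varepsilon/(100c)$. Only vertices with time at most $\omega^*$ act at any $s\ge s^*$. Fix $x\in C$ and condition on $\tau_x\le\omega^*$.

With probability at least $1-(2c/\varepsilon)\omega^*\ge0.98$, no other vertex of $C\cup\Gamma(x)$ has time at most $\omega^*$. In that case $w=x$, and none of $E_1,E_2,E_3$ occurs. Since $\partial(C)\le c^2/\varepsilon$, Markov's inequality bounds the conditional probability of $E_4$ by $8\omega^*\partial(C)/c\le0.08$. That of $E_5$ is at most $1/e$.

So, unconditionally, with probability at least $\omega^*/2$ the leader is $x$ and $\Gamma[x]$ is output. These events are disjoint for different $x$. A pair $uv$ lies in $\Gamma[x]$ for at least $c-\bar d(u)-\bar d(v)\ge2\varepsilon c$ vertices $x\in C$. It is therefore caught with probability at least $\varepsilon c\,\omega^*\ge\varepsilon^2/200$. $\square$

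### C.2 Pivoting inside the canopies

For $C\in\mathcal C$, let $W_C$ be the union of $C$ with the neighborhoods of its $R+1$ leaders. A pair in $C$ is *protected* if it lies in a canopy contained in $W_C$. Every caught pair is protected. Let $\Phi$ be the total number of unprotected pairs inside clusters, and put $\Psi=\sum_C|C|\,|W_C\setminus C|$.

The next proof combines the triangle charging of Ailon et al. (2008) with a variant of the martingale of Chakrabarty & Makarychev (2023).

**Lemma C.5.** *Given the canopies and leaders, the cost $\mathrm{ALG}$ of* `CanopyPivot` *satisfies*

$$(1-4/r)\,\mathbb E\,\mathrm{ALG}\le(3+4/r)\,\mathrm{cost}(\mathcal C)+8\Phi+2\Psi/r.$$

*Proof.* Let $A_t$ be the set of unclustered vertices before step $t$. Let $G_t$ be the graph on $A_t$ formed by the edges of $G$ that lie in an open canopy. A pair $e$ is *settled* at the first step $t(e)$ that clusters one of its endpoints. An edge $e$ of $G$ is *lost* if it is absent from $G_{t(e)}$. Let $\Lambda$ count the lost edges inside clusters of $\mathcal C$, and let $\Lambda'$ count the other lost edges.

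*Disagreements other than lost edges.* A *bad triangle* is a triple that spans exactly two edges. A disagreement $e$ of the output that is not a lost edge forms a bad triangle of $G_{t(e)}$ with $z_{t(e)}$. If $G_t$ has $\beta_t$ bad triangles, step $t$ therefore creates at most $3\beta_t/n$ such disagreements in conditional expectation.

Let $J_t$ be the set of pairs in $A_t$ on which $\mathcal C$ disagrees with $G_t$. Let $\beta_t(e)$ count the bad triangles of $G_t$ containing $e$. Every bad triangle contains a pair of $J_t$, so $\beta_t\le\sum_{e\in J_t}\beta_t(e)$. Drawing the third vertex of any bad triangle containing $e$ settles $e$, and this happens with probability $\beta_t(e)/n$. Hence

$$\sum_t\mathbb E[\beta_t/n]\le\mathbb E\,|\{e:e\in J_{t(e)}\}|=\mathrm{cost}(\mathcal C)-\mathbb E\Lambda'+\mathbb E\Lambda .$$

Multiplying by 3 and adding the lost edges gives

$$\mathbb E\,\mathrm{ALG}\le3\,\mathrm{cost}(\mathcal C)+4\,\mathbb E\Lambda. \tag{7}$$

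*Lost protected edges.* Fix $u\in C\in\mathcal C$. Let $P_u$ consist of $u$ and the vertices joined to it by protected edges. Let $\Lambda_u$ count the lost protected edges at $u$, and let $\mathrm{cut}(u)$ count the edges at $u$ cut by the output.

Call step $t$ *live* if $u\in A_t$ and fewer than $r$ earlier draws lie in $W_C$. At a live step, every canopy contained in $W_C$ is open. Put $x_t=|P_u\cap A_t|$ and $y_t=|W_C|-x_t$. A live step is a *hit* if $z_t\in P_u\cap A_t$, and a *miss* if $z_t$ lies elsewhere in $W_C$. These have conditional probabilities $x_t/n$ and $y_t/n$, so

$$\mathbb E\sum_{\text{misses}}x_t=\mathbb E\sum_{\text{hits}}y_t .$$

A hit clusters $u$, so there is at most one. At that step $y_t\le|W_C\setminus P_u|+\mathrm{cut}(u)$. If a protected edge $uv$ is lost, then $u$ and $v$ both survive $r$ misses, and $v$ is counted in $x_t$ at each of them. Therefore

$$r\,\mathbb E\Lambda_u\le|W_C\setminus P_u|+\mathbb E\,\mathrm{cut}(u).$$

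Summed over all $u$, the right side is at most $\Psi+2\,\mathrm{cost}(\mathcal C)+2\Phi+2\,\mathbb E\,\mathrm{ALG}$. Substituting $\Lambda\le\Phi+\frac12\sum_u\Lambda_u$ into (7) proves the lemma. $\square$

*Proof of Theorem 4.1.* We may assume $L\le\lceil\log_2n\rceil$. A canopy $X$ causes at most $r|X|$ queries in `CanopyPivot`. By Lemma C.2, the sweeps and `CanopyPivot` together make $O(rRKn/\varepsilon)=O(Kn\varepsilon^{-7})$ queries in expectation. Lemma C.1 bounds the remaining queries. The expected running time is polynomial because `CanopyPivot` has finished once every vertex has been drawn.

Each leader is uniform in its cluster, so

$$\mathbb E\Psi\le(R+1)\sum_C\partial(C)\le2(R+1)\,\mathrm{cost}(\mathcal C).$$

The sweeps are independent and $(1-\varepsilon^2/200)^R\le\varepsilon^7$. Consider a cluster $C$ of size $c\ge2$, and put $y=\varepsilon c^{1/3}$. By Lemma C.4, its contribution to $\mathbb E\Phi$ is at most

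$$131\varepsilon^7\,\mathrm{err}(C)+\varepsilon y^6e^{-y/2}=O(\varepsilon)\big(\mathrm{err}(C)+e^{-y/4}\big).$$

If $\mathrm{err}(C)\ge1$, this is $O(\varepsilon)\,\mathrm{err}(C)$. Otherwise $C$ is a clique component. If it has size at most $2^L$, then it is itself a canopy by Lemma C.1 and contributes nothing. Consequently

$$\mathbb E\Phi\le O(\varepsilon)\,\mathrm{cost}(\mathcal C)+O\big(n\exp(-\varepsilon2^{L/3}/4)\big).$$

The last term is absent whenever every clique component is a piece, and in particular when $2^L\ge n$. Lemmas C.5 and C.3 and the choice of $r$ complete the proof. $\square$

### C.3 Doubling metrics

*Proof of Theorem 4.2.* Recall that doubling dimension $D$ means that every ball can be covered by at most $2^D$ balls of half its radius. Put $h=\lceil2^{6D}\rceil$. By the preceding proof, it suffices to replace `Connect` with a procedure that makes $O(hKn)$ queries and turns every clique component into a piece. We use nested nets (Krauthgamer & Lee, 2004) and the frequent-element summary of Misra & Gries (1982), merged along a tree as in Agarwal et al. (2012).

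*An ordering.* Rescale so that all nonzero distances exceed 1. Let $V_j=V$ for $j\le0$. For $j\ge1$, let $V_j$ be a maximal subset of $V_{j-1}$ with pairwise distances above $2^j$. Give each point of $V_{j-1}$ a parent in $V_j$ within distance $2^j$.

The vertices descending from a point of $V_j$ form a *level-$j$ cell*. They lie at distance less than $2^{j+1}$ from that point, which we call the center. Order $V$ so that every cell is an interval.

Let $C$ be a clique component of diameter $\rho>0$, and choose $j$ with $2^{j+3}\le\rho<2^{j+4}$. The centers of the level-$j$ cells meeting $C$ lie in a ball of radius $2^{j+5}$. That ball is covered by $h$ balls of radius $2^{j-1}$, each containing at most one center. So some cell $Z$ has $|Z\cap C|\ge|C|/h$.

Take $v\in Z\cap C$. Some $u\in C$ is at distance at least $\rho/2$ from $v$, which exceeds the diameter of $Z$. Thus $v$ ranks all of $Z\setminus\{v\}$ before $u$, and Assumption 2.1 gives $|Z|\le K|C|$. Two dyadic intervals of length at most $2|Z|$ cover $Z$. One of them, $I$, satisfies

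$$|I|\le2K|C|,\qquad|I\cap C|\ge|C|/(2h).$$

*The procedure.* Let $k=8hK$, and start with singleton pieces. Working upward, compute for each dyadic interval a family of at most $k$ disjoint subsets of it, each contained in a piece. A one-vertex interval has one set.

For a longer interval, take the families of its two halves and choose one representative from each set. Query all pairs of representatives, and unite both the sets and the pieces along the edges found. Then, while more than $k$ sets remain, delete one vertex from each of $k$ sets and discard any empty sets. Deletions do not affect pieces.

An interval of length $2^j$ costs at most $\min\{2^j,2k\}^2$ queries, and there are $O(n/2^j)$ such intervals. The total is $O(kn)$.

After the uniting step, at most one set in the family meets $C$. Each deletion round therefore removes $k$ vertices, at most one of which is in $C$. Over $I$ and its subintervals, at most $|I|/k\le|C|/(4h)$ vertices of $C$ are deleted. Hence some piece inside $C$ has at least $|C|/(4h)$ vertices.

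Finally, choose one vertex $v$ from each piece $X$, query it against $T_v(4h|X|)$, and then merge along all edges found. This costs at most $4hKn$ queries and makes every clique component a piece. $\square$
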